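\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{The Exact Deception Exponent of Interactive Mutual Authentication in the Binary Satellite Model of Key Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two users and an active adversary observe $k$ independent samples of a known finite source, and the users talk over a channel that the adversary controls. We ask for the largest exponent $e^*$ with which the probability of deception can decrease in $k$. Both users must be protected, interaction is unrestricted, and the probability of false rejection must tend to zero.

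We prove that, for every such source and for messages of $o(k\log k)$ bits, the optimal exponent against a man in the middle equals the optimal exponent against an adversary who talks to only one of the users.

We then solve the binary satellite model, in which the adversary's channel is noisier than both legal ones. Let the users' bits differ with probability $p_m$, and let them differ from the adversary's bit with probabilities $a$ and $b$. Then
$$e^*=\min\left\{d(p_m\|a),\ d(p_m\|b),\ \tfrac12\, d(p_m\|a+b-2ab)\right\},$$
where $d$ is the binary divergence. Every smaller exponent is attained by key distribution protocols of positive rate. For an arbitrary finite source we determine $e^*$ within a factor of two.
\end{abstract}

\section{Introduction}

Information-theoretically secure keys can be produced from correlated noisy strings by public discussion~\cite{M93,AC93}. If the adversary can alter that discussion, the same strings must also serve for authentication. A protocol then has one more parameter, the probability $P_d$ that a user is deceived. It has been studied in several settings:
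\begin{itemize}
\item a uniform shared key of $k$ bits, where the square-root bound $2^{-k/2}$ of~\cite{GMS} holds up to a constant factor even for interactive protocols~\cite{NSS};
\item weak or close secrets, for which only an entropy bound is assumed~\cite{RW,KR,DW,CKOR};
\item channel models, where the transmissions themselves are noisy~\cite{LEP,J}, and where an authentication exponent was computed in~\cite{TL};
\item the source model, with noisy strings distributed in advance and a noiseless channel controlled by the adversary~\cite{M97,MW03,YKM,YKMB,PJS}.
\end{itemize}

This paper concerns the last setting. Maurer and Wolf~\cite{M97,MW03} found when $P_d$ can be made small: the adversary must be unable to simulate either user's string towards the other user. Yakovlev, Korzhik and Morales-Luna~\cite{YKM}, and the same authors with Bakaev~\cite{YKMB}, posed the quantitative problem of how many source symbols are needed to meet prescribed requirements, one of which is the value of $P_d$. They evaluated protocols built on authentication codes that disclose some of the sender's bits. Panja, Jiang and Safavi-Naini~\cite{PJS} analyzed a one-message protocol built on hashing.

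These works bound the performance of particular protocols. To our knowledge, the best exponent of $P_d$ over all protocols has not been determined when the legal strings are noisy, even for binary symmetric channels.

Our results are listed below. All of them concern mutual authentication from a known memoryless source, with no limit on the number of messages and no prescribed exponent for false rejection.
\begin{enumerate}
\item For every finite source, we turn any protocol that resists impersonation into one that resists all active attacks and authenticates $o(k\log k)$ bits. The loss in the exponent is arbitrarily small (Theorem~\ref{th.red} and Corollary~\ref{co.red}). The message is encoded only in the \emph{order} in which blocks of the source are used.
\item For every finite source, we give single-letter outer and inner bounds on the pair of impersonation exponents (Theorems~\ref{th.conv} and~\ref{th.ach}). They determine the deception exponent within a factor of two, and exactly when the legal strings coincide (Corollary~\ref{co.gen}).
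\item For the binary satellite model considered in~\cite{YKM,YKMB}, we show that the two bounds meet whenever the adversary has the noisiest channel (Theorem~\ref{th.bsc}). This gives the formula in the abstract. If the two legal channels are equally noisy, the optimal exponent is between two and four times our upper bound for authentication codes with many messages.
\end{enumerate}

Several ingredients come from earlier work. Disclosing a secret alternately in small portions goes back to the interlock protocol~\cite{RS} and to the protocol of Renner and Wolf~\cite{RW}. Scheduling was used against a man in the middle in~\cite{DDN}, and codes for the edit distance were used for this purpose in~\cite{CKOR}, which is the closest antecedent of our reduction. The converse combines the hypothesis-testing view of authentication~\cite{M00} with the classical form of Kitaev's product bound for coin flipping~\cite[Lemma 5]{HW}.

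Section~\ref{sc.2} gives the model and the notation. Section~\ref{sc.3} reduces active attacks to impersonation. Section~\ref{sc.4} bounds the impersonation probabilities from below, and Section~\ref{sc.5} describes a protocol against impersonation. Section~\ref{sc.6} treats binary symmetric channels and key distribution. Section~\ref{sc.7} concludes.

\section{Main notions and known results}\label{sc.2}

Logarithms are binary. We write $g$ for the binary entropy function, $D$ for divergence, $d(p\|q)$ for binary divergence, $p*q=p+q-2pq$, and $x^+=\max\{x,0\}$.

\subsection{Model for authentication and the criteria for protocol efficiency}

A \emph{source} is a distribution $P$ on a finite set $\cX\times\cY\times\cZ$, known to everybody. Letters of probability zero are removed from the alphabets. The users A and B and the adversary E receive strings $X^k,Y^k,Z^k$ made of $k$ independent samples of $P$.

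In the \emph{satellite model}~\cite{M93}, a uniform bit reaches A, B and E through independent binary symmetric channels with error probabilities $\pi_A,\pi_B,\pi_E\le\frac12$. The pairs $(X,Y)$, $(X,Z)$ and $(Y,Z)$ then disagree with probabilities
$$p_m=\pi_A*\pi_B,\qquad p_w^A=\pi_A*\pi_E,\qquad p_w^B=\pi_B*\pi_E,$$
and we put $p_w=\min\{p_w^A,p_w^B\}$.

A protocol consists of finitely many messages from finite sets, sent in a fixed order of speakers over a \emph{public discussion channel} (PDC). The users may use private randomness. Each of them finally accepts or rejects. A user who rejects early sends dummy messages from then on.

In an \emph{authentication protocol}, A and B are started with $\mu$-bit inputs $m_A$ and $m_B$. In applications, $m_A$ is a message as sent and $m_B$ is that message as received. The adversary has unlimited computing power. She chooses when each user is started, at most once, and with which input, possibly after talking to the other user. She may read, delay, delete and insert messages, and she learns the users' decisions. The parameters of the protocol are:
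\begin{description}
\item[$P_f$:] the \emph{probability of false rejection}, that is, the maximum over $m$ of the probability that some user rejects when $m_A=m_B=m$ and E is passive;
\item[$P_d$:] the \emph{probability of deception}, that is, the maximum over strategies of E of the probability that some user accepts at a moment when the other has not been started with the same input.
\end{description}
For an input length $\mu=\mu(k)$, the \emph{deception exponent} $e_\mu$ is the supremum of all $e$ for which there are protocols with $P_f\to0$ and $P_d\le2^{-ke}$ for all large $k$.

An \emph{identification protocol} has no inputs and is judged only by $P_f$ and by two impersonation probabilities:
\begin{description}
\item[$P_A$:] the maximum probability that A accepts when she talks to E and B takes no part;
\item[$P_B$:] the maximum probability that B accepts when he talks to E and A takes no part.
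\end{description}
Let $\cE$ be the closure of the set of pairs $(e_A,e_B)$ of nonnegative numbers for which there are identification protocols with $P_f\to0$, $P_A\le2^{-ke_A}$ and $P_B\le2^{-ke_B}$ for all large $k$. Put
$$e^*=\sup\{e:\ (e,e)\in\cE\}.$$
Fixing the input of an authentication protocol gives an identification protocol with $P_A,P_B\le P_d$ and with no larger $P_f$. Hence
\begin{equation}\label{eq.triv}
e_\mu\le e^*.
\end{equation}

\subsection{Three characteristics of the source}

Let $\cQ$ be the set of distributions $Q$ on $\cX\times\cY\times\cZ$ with $Q_{XY}=P_{XY}$. Honest users behave in the same way under all of them. For any distribution $Q$ put
$$F_A(Q)=D(Q_{XZ}\|P_{XZ}),\quad F_B(Q)=D(Q_{YZ}\|P_{YZ}),\quad J(Q)=I_Q(X;Y|Z),$$
and let $h_Q=H_Q(X|Z)$ and $h_0=H_P(X|Y)$. Define
\begin{equation}\label{eq.DW}
D_A=\min_{\cQ}(F_A+J),\quad D_B=\min_{\cQ}(F_B+J),\quad W=\min_{\cQ}(F_A+F_B+J).
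\end{equation}
The minima exist by compactness and lower semicontinuity, and they are finite because $P\in\cQ$. Expanding the logarithms gives
\begin{eqnarray}
F_B+J&=&\sum Q(x,y,z)\log\frac{Q(x,y,z)}{Q(x|z)P(y,z)},\label{eq.id1}\\
F_A+F_B+J&=&\sum Q(x,y,z)\log\frac{Q(x,y,z)Q(z)}{P(x,z)P(y,z)}.\label{eq.id2}
\end{eqnarray}
By~(\ref{eq.id1}), $D_B=0$ exactly when E can produce from $Z$ a variable that has the same joint law with $Y$ as $X$ has. This is the simulatability condition of~\cite{M97,MW03}.

\subsection{Known results used in the proofs}

We use the standard estimates for types~\cite[Chapter 2]{CK}. There are polynomially many types of length $k$. A type class or conditional type class has at most $2^{kH}$ elements, where $H$ is the corresponding entropy or conditional entropy. A string of type $Q$ has $P^k$-probability $2^{-k(H(Q)+D(Q\|P))}$.

The next lemma is the usual change of measure.

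\begin{lemma}\label{lm.cm}
Let $Q$ be a distribution on a finite set $\Omega$, let $M\ge0$ be a function that is positive on the support of $Q$, and let $\Delta=\sum Q\log(Q/M)$. For each $\epsilon<1$ there is a constant $C$ with the following property. If $\alpha:\Omega^k\to[0,1]$ satisfies $\sum Q^k\alpha\ge1-\epsilon$, then there is $\alpha':\Omega^k\to[0,1]$ with
$$\sum Q^k\alpha'\ge\frac{1-\epsilon}2\qquad\mbox{and}\qquad M^k\alpha\ge2^{-k\Delta-C\sqrt k}\,Q^k\alpha'\ \mbox{ pointwise}.$$
Here $Q^k$ and $M^k$ denote products over the $k$ coordinates.
\end{lemma}

{\em Proof.} By Chebyshev's inequality, for a suitable $C$ the set where $\log(Q^k/M^k)>k\Delta+C\sqrt k$ has $Q^k$-probability at most $(1-\epsilon)/2$. Take $\alpha'=0$ on this set and $\alpha'=\alpha$ elsewhere. \qed

The following result is needed only in Section~\ref{ssc.kdp}.

\begin{thm}[see~\cite{AC93,M93,MW00} and {\cite[Chapter 17]{CK}}]\label{th.pass}
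In the satellite model with a passive adversary, every rate $0<R<g(p_w)-g(p_m)$ is achieved by protocols in which A sends a single message $m$ of $O(k)$ bits. The keys $K_A,K_B$ have $\ell\ge Rk$ bits, and the quantities $P_e=\Pr(K_A\ne K_B)$, $\ell-H(K_A)$ and $I(K_A;Z^k,m)$ tend to zero.
\end{thm}

\section{Authentication protocol based on the order of blocks}\label{sc.3}

\subsection{Statement of the protocol}

The users cut their strings into $N$ blocks of $n$ samples. We regard a permutation of $\{1,\ldots,N\}$ as a sequence of block numbers. The following is the Gilbert--Varshamov argument for permutation codes in the Ulam metric (compare~\cite{FSM}).

\begin{lemma}\label{lm.perm}
For $1\le s\le N$ there are at least $s!/2^N$ permutations of which no two have a common subsequence of length $s$.
\end{lemma}

{\em Proof.} Any $s$ given symbols occur in a prescribed order in exactly $N!/s!$ permutations. So a given permutation has a common subsequence of length $s$ with at most $2^NN!/s!$ permutations, itself included. Choose the permutations greedily. \qed

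Suppose that $2^\mu\le s!/2^N$, and assign distinct permutations $\sigma_m$ from Lemma~\ref{lm.perm} to the $\mu$-bit inputs $m$. Let $\Pi$ be an identification protocol for $n$ samples, and let $T$ be an integer. In the \emph{$\sigma$-protocol}, a user with input $m$ acts as follows.
\begin{enumerate}
\item The user runs his or her role of $\Pi$ on the blocks $\sigma_m(1),\ldots,\sigma_m(N)$, one after another, with fresh randomness for each block.
\item The user counts the runs that he or she has rejected. As soon as the count reaches $T+1$, the user rejects and uses no further block.
\item A user who completes all $N$ runs with a count of at most $T$ accepts.
\end{enumerate}
If the inputs differ, E can seldom bring the two users to the same block at the same time. On almost every block, the user who comes first therefore faces a pure impersonation attack.

\subsection{Performance evaluation of the protocol}

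\begin{thm}\label{th.red}
For any source, let $\Pi$ have $P_f\le\epsilon$ and $P_A,P_B\le\rho$. Suppose that $T\ge\epsilon N$, $s+2T<N$ and $2^\mu\le s!/2^N$. Then the $\sigma$-protocol uses $nN$ samples and satisfies
$$P_f\le\exp\left(-2(T-\epsilon N)^2/N\right),\qquad P_d\le3^N\rho^{\,N-s-2T}.$$
\end{thm}

{\em Proof.} Undisturbed runs of $\Pi$ on different blocks are independent, and each ends with some rejection with probability at most $\epsilon$. If at most $T$ of them do, both users accept. Hoeffding's inequality gives the bound on $P_f$.

Now fix a strategy of E and order all steps of the users in time. A user \emph{enters} a block when starting $\Pi$ on it, and \emph{leaves} it when that run ends. The user who enters a block first is its \emph{owner}. Call a block \emph{shared} if at some moment both users are inside it. Call it \emph{won} if its owner leaves it with acceptance and the other user has not entered it by then.

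{\em Step 1: deception requires many won blocks.} Consider the moment of a deception. If only one user has been started, no block is shared. Otherwise $m_A\ne m_B$. Each user is inside at most one block at a time, so the shared blocks, listed in the order in which they were shared, form a common subsequence of $\sigma_{m_A}$ and $\sigma_{m_B}$. In both cases at most $s-1$ blocks are shared.

The accepting user has left every block, so every block has an owner. If a block is not shared, its owner left it before the other user entered it. Such a block is either won or rejected by its owner. The accepting user has rejected at most $T$ blocks, and the other user at most $T+1$. Therefore at least
$$N'=N-(s-1)-(2T+1)=N-s-2T$$
blocks are won.

{\em Step 2: a product bound.} Fix a set $S$ of blocks and a map $o:S\to\{{\rm A},{\rm B}\}$. We claim that
\begin{equation}\label{eq.prod}
\Pr\left(\mbox{every } i\in S \mbox{ has owner } o(i) \mbox{ and is won}\right)\le\rho^{|S|}.
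\end{equation}
Consider a second experiment with one device for each $i\in S$. Device $i$ runs the role $o(i)$ of $\Pi$ on block $i$. At the end it announces its decision and then discloses both legal strings of that block. An adversary E$'$ knows $Z^k$ and all samples outside $S$, and talks to the devices in any interleaved order.

This adversary can simulate the original experiment. She runs E and keeps the users' counters. She plays the users herself on the blocks outside $S$ and on the blocks already disclosed, and she uses device $i$ for the run of $o(i)$ on block $i$. She gives up if the user other than $o(i)$ has to enter a block $i\in S$ that is not yet disclosed. On the event in~(\ref{eq.prod}) she never gives up, and all devices accept.

Condition on the initial knowledge and the randomness of E$'$. For each history of the conversation with device $i$, let $V_i$ be the largest conditional probability of acceptance that can be obtained by continuing this conversation alone. Once the device has decided, $V_i\in\{0,1\}$.

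The samples and coins of different devices are independent. They remain independent given all the histories, because the likelihood of these histories is a product with one factor for each device. Each step of E$'$ changes only one $V_i$ and, by the definition of $V_i$, does not increase it in conditional expectation. Thus $\prod_iV_i$ is a supermartingale, and the probability that all devices accept is at most its initial value.

The initial value of $V_i$ depends only on the part of $Z^k$ in block $i$, and its mean is $P_A$ or $P_B$ of $\Pi$. These parts are independent, so averaging gives~(\ref{eq.prod}).

There are at most $3^N$ pairs $(S,o)$ with $|S|=N'$. Step 1 and the union bound complete the proof. \qed

\begin{corol}\label{co.red}
For every source and every input length $\mu(k)=o(k\log k)$, we have $e_\mu=e^*$.
\end{corol}

{\em Proof.} By~(\ref{eq.triv}) we may assume $e^*>0$. Fix $0<e<e^*$ and $0<\epsilon<\frac15$. For every large enough $n$ there is a protocol $\Pi$ with $P_f\le\epsilon$ and $P_A,P_B\le 2^{-ne}$. Fix such an $n$ and put $N=\lfloor k/n\rfloor$, $s=\lceil\epsilon N\rceil$ and $T=\lceil2\epsilon N\rceil$.

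As $k\to\infty$, the number $\log(s!/2^N)$ grows as a positive multiple of $k\log k$, so Theorem~\ref{th.red} applies. It gives $P_f\to0$ and
$$-\frac1k\log P_d\ge(1-5\epsilon)e-\frac{\log3}n-o(1).$$
Now let $n\to\infty$, $\epsilon\to0$ and $e\to e^*$. \qed

It remains to find $e^*$, and for this only impersonation has to be considered.

\section{Lower bounds on the impersonation probabilities}\label{sc.4}

\begin{thm}\label{th.conv}
For every source and every $\epsilon<1$ there is a constant $C$ such that every identification protocol with $k$ samples and $P_f\le\epsilon$ satisfies
$$P_A\ge2^{-kD_A-C\sqrt k},\qquad P_B\ge2^{-kD_B-C\sqrt k},\qquad P_AP_B\ge2^{-kW-C\sqrt k}.$$
In particular, $e_A\le D_A$, $e_B\le D_B$ and $e_A+e_B\le W$ on $\cE$.
\end{thm}

{\em Proof.} Here $x,y,z$ denote strings. Let $\alpha(x,y)$ be the probability that both users accept in an undisturbed run on $x$ and $y$. For every $Q\in\cQ$ we have $\sum Q^k\alpha\ge1-\epsilon$. Constant factors below are absorbed into $C$.

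Let $Q$ attain $D_B$. The adversary passes $Z^k$ through the channel $Q_{X|Z}$ and runs the algorithm of A on the result. Then B accepts with probability at least $\sum M^k\alpha$, where $M=Q_{X|Z}P_{YZ}$. Lemma~\ref{lm.cm} and~(\ref{eq.id1}) give the bound on $P_B$. The bound on $P_A$ is symmetric.

We turn to the product. For a complete transcript $t$, let $a_t(x)$ be the probability that A, holding $x$ and receiving the messages of B in $t$, sends her messages in $t$ and accepts. Define $b_t(y)$ in the same way for B. Then $\alpha(x,y)=\sum_ta_t(x)b_t(y)$. Fix $z$ and put
$$u_z(t)=\sum_xP^k(x,z)a_t(x),\qquad v_z(t)=\sum_yP^k(y,z)b_t(y).$$
Extend these functions backwards to partial transcripts. If A sends the message $j$ that follows $t$, put
$$u_z(t)=\sum_ju_z(tj),\qquad v_z(t)=\max_jv_z(tj).$$
If B sends it, exchange the sum and the maximum. In either case $u_z(t)v_z(t)\ge\sum_ju_z(tj)v_z(tj)$. By induction, the values $u_z,v_z$ at the empty transcript satisfy
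\begin{equation}\label{eq.kit}
u_zv_z\ge\sum_{x,y}P^k(x,z)P^k(y,z)\alpha(x,y).
\end{equation}

Suppose that E talks to A and always sends a maximizing message. Then $u_z$ is the probability that $Z^k=z$ and A accepts. Hence $P_A\ge\sum_zu_z$, and similarly $P_B\ge\sum_zv_z$.

Now let $Q$ attain $W$. Apply Lemma~\ref{lm.cm} with $M=P_{XZ}P_{YZ}/Q_Z$, taking $M=0$ where $Q_Z=0$. By~(\ref{eq.id2}), $\Delta=W$. For $Q^k(z)>0$ put
$$q_z=\sum_{x,y}Q^k(x,y|z)\alpha'(x,y,z)\in[0,1].$$
Then~(\ref{eq.kit}) gives $u_zv_z\ge2^{-kW-C\sqrt k}Q^k(z)^2q_z$. By the Cauchy--Schwarz inequality and $\sqrt{q_z}\ge q_z$,
$$\sqrt{P_AP_B}\ge\sum_z\sqrt{u_zv_z}\ge2^{-(kW+C\sqrt k)/2}\sum_zQ^k(z)q_z.$$
The last sum is at least $(1-\epsilon)/2$. \qed

\section{Identification protocol based on gradual disclosure}\label{sc.5}

\subsection{Statement of the protocol}

User A first sends enough check bits for B to recover her string. The users then disclose further hash bits of this string one at a time. Each such bit tests its sender, but it also informs an impostor who receives it. The protocol is specified by the way in which these bits are divided between the users.

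A \emph{schedule} is a nondecreasing function $\varphi:\mathbb{R}\to[0,\infty)$ that vanishes on $(-\infty,h_0]$ and satisfies $|\varphi(h)-\varphi(h')|\le|h-h'|$. Roughly $k\varphi(h)$ of the first $kh$ bits will be sent by B.

Fix $\eta>0$. Choose $0<\delta\le\eta$ so that $H(X|Y)\le h_0+\eta/2$ for every distribution within $\ell_1$-distance $\delta$ of $P_{XY}$. A pair of strings is \emph{typical} if its joint type is such a distribution. Put
$$L=\lceil k(\log|\cX|+\eta)\rceil,\qquad r=\lfloor k(h_0+\eta)\rfloor,\qquad\beta(t)=\lfloor k\varphi(t/k-\eta)\rfloor.$$
Then $\beta(t)-\beta(t-1)\in\{0,1\}$, and $\beta(t)=0$ for $t\le r$. Position $t\in\{1,\ldots,L\}$ belongs to B if $\beta(t)>\beta(t-1)$, and to A otherwise. So exactly $\beta(t)$ of the first $t$ positions belong to B.

The \emph{$\varphi$-protocol} uses a fixed public map $f:\cX^k\to\{0,1\}^L$.
\begin{enumerate}
\item User A rejects if the type of $X^k$ is farther than $\delta$ from $P_X$. Otherwise she sends the first $r$ bits of $f(X^k)$.
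\item User B looks for a string $\hat x$ such that $(\hat x,Y^k)$ is typical and $f(\hat x)$ begins with the received bits. He rejects unless there is exactly one.
\item For $t=r+1,\ldots,L$, the user to whom position $t$ belongs sends bit $t$ of his or her hash value, which is $f(X^k)$ for A and $f(\hat x)$ for B. The other user compares it with his or her own bit and rejects at once if they differ.
\item A user who has not rejected accepts.
\end{enumerate}

\subsection{Performance evaluation of the protocol}

\begin{thm}\label{th.ach}
For every source and every schedule $\varphi$, the set $\cE$ contains the pair
\begin{eqnarray*}
e_A(\varphi)&=&\min_{Q\in\cQ}\left[F_A(Q)+\varphi(h_Q)\right],\\
e_B(\varphi)&=&\min_{Q\in\cQ}\left[F_B(Q)+J(Q)-\varphi(h_Q)\right].
\end{eqnarray*}
\end{thm}

{\em Proof.} Both numbers are nonnegative, since $J(Q)\ge(h_Q-h_0)^+\ge\varphi(h_Q)$ on $\cQ$.

{\em Choice of $f$.} Choose the values of $f$ independently and uniformly. At most $(k+1)^{|\cX||\cY|}2^{k(h_0+\eta/2)}$ strings are typical with a given $y$. So the mean of $P_f$ is at most
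$$\Pr\left((X^k,Y^k)\mbox{ is not typical}\right)+(k+1)^{|\cX||\cY|}2^{k(h_0+\eta/2)-r},$$
which tends to zero.

For a string $z$ and a joint type $Q_{XZ}$, let $\cT$ be the set of all $x$ such that $(x,z)$ has this type. Put $t_Q=\lceil kh_Q\rceil\le L$, so that $|\cT|\le2^{t_Q}$. The probability that some $k$ distinct elements of $\cT$ agree in their first $t_Q$ hash bits is at most
$$2^{t_Q}\binom{|\cT|}{k}2^{-kt_Q}\le\frac{2^L}{k!}.$$
There are only $2^{O(k)}$ sets $\cT$. By the union bound and Markov's inequality, we can therefore fix $f$ for all large $k$ so that $P_f\to0$ and the following holds:
\begin{quote}
$(\star)$ in each set $\cT$, fewer than $k$ strings share any given value of the first $t_Q$ hash bits.
\end{quote}
We also note that
\begin{equation}\label{eq.beta}
|\beta(t_Q)-k\varphi(h_Q)|\le k\eta+2.
\end{equation}
In both attacks we may assume that E is deterministic. Each bit she sends is then a function of $z$ and of the preceding bits.

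{\em Attack on A.} Let $S_z$ be the set of all $x$ such that, at every position of B, the string $f(x)$ has the bit that E would send after the preceding bits of $f(x)$. If A accepts and $Z^k=z$, the transcript is $f(X^k)$, and so $X^k\in S_z$.

For $x\in S_z$, the first $t$ bits of $f(x)$ are determined by the $t-\beta(t)$ bits at the positions of A. By $(\star)$,
$$|S_z\cap\cT|\le k\,2^{t_Q-\beta(t_Q)}.$$
There are at most $2^{kH_Q(Z)}$ strings $z$ of type $Q_Z$, and a pair $(x,z)$ of type $Q_{XZ}$ has probability $2^{-k(H_Q(Z)+h_Q+F_A(Q))}$. Hence
\begin{equation}\label{eq.attA}
\Pr\left(\mbox{A accepts and }(X^k,Z^k)\mbox{ has type }Q_{XZ}\right)\le2k\,2^{-kF_A(Q)-\beta(t_Q)}.
\end{equation}

{\em Attack on B.} Let $S'_z$ be the set of all $x$ such that $f(x)$ agrees in the same sense with the strategy of E at every position of A. If B accepts and $Z^k=z$, the transcript is $f(\hat x)$. So $\hat x\in S'_z$, and $(\hat x,Y^k)$ is typical.

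For $x\in S'_z$, the first $t$ bits of $f(x)$ are determined by the $\beta(t)$ bits at the positions of B. By $(\star)$, $|S'_z\cap\cT|\le k\,2^{\beta(t_Q)}$. The number of triples $(x,y,z)$ of type $Q$ with $x\in S'_z$ is thus at most
$$2^{kH_Q(Z)}\cdot k\,2^{\beta(t_Q)}\cdot2^{kH_Q(Y|XZ)}.$$
In each of them the pair $(y,z)$ has probability $2^{-k(H_Q(YZ)+F_B(Q))}$. Hence
\begin{equation}\label{eq.attB}
\Pr\left(\mbox{B accepts and }(\hat x,Y^k,Z^k)\mbox{ has type }Q\right)\le k\,2^{\beta(t_Q)-k(F_B(Q)+J(Q))}.
\end{equation}

{\em Passage to the limit.} Let $\cQ_\delta$ be the set of distributions whose $(X,Y)$-marginal is within $\delta$ of $P_{XY}$. Only types in $\cQ_\delta$ contribute to~(\ref{eq.attB}). By step 1 of the protocol, every type contributing to~(\ref{eq.attA}) is a marginal of an element of $\cQ_\delta$, namely of $Q_{XZ}P_{Y|X}$.

Sum over the types and use~(\ref{eq.beta}). The exponents of $P_A$ and $P_B$ are at least the two minima in the theorem, taken over $\cQ_\delta$ and decreased by $\eta$. As $\eta\to0$ the compact sets $\cQ_\delta$ shrink to $\cQ$. By lower semicontinuity, the minima converge to $e_A(\varphi)$ and $e_B(\varphi)$. \qed

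\begin{corol}\label{co.gen}
For every source,
$$\frac12\min\{D_A,D_B\}\le\frac{D_AD_B}{D_A+D_B}\le e^*\le\min\left\{D_A,D_B,\frac W2\right\},$$
where $0/0=0$. If $X=Y$, then $e^*=W/2$. If $Z$ is constant, then $e^*=I(X;Y)/2$.
\end{corol}

{\em Proof.} The upper bound is Theorem~\ref{th.conv}. For the lower bound assume $D_A,D_B>0$. The schedule $\varphi=0$ gives $e_B(\varphi)=D_B$. Use this protocol on a fraction $\tau$ of the samples, and the same protocol with the roles exchanged on the rest. A user accepts if he or she accepts both runs. The two segments are independent, so $((1-\tau)D_A,\tau D_B)\in\cE$. Take $\tau=D_A/(D_A+D_B)$.

If $X=Y$, then $h_0=0$, and on $\cQ$ we have $F_A=F_B$ and $J=h_Q$. The schedule $\varphi(h)=h^+/2$ gives $e_A(\varphi)=e_B(\varphi)=W/2$. If $Z$ is constant, then $D_A=D_B=W=I(X;Y)$, and the bounds coincide. \qed

\section{Optimal protocols for binary symmetric channels}\label{sc.6}

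\subsection{The exact exponent}

In the satellite model, if $\pi_E\le\pi_A$ or $\pi_E\le\pi_B$, then E can simulate one of the users by adding noise to her string, and $e^*=0$. The next theorem covers all other cases.

\begin{thm}\label{th.bsc}
In the satellite model with $\pi_A,\pi_B<\pi_E\le\frac12$, the set $\cE$ consists of the pairs of nonnegative numbers such that
\begin{equation}\label{eq.pent}
e_A\le d(p_m\|p_w^A),\quad e_B\le d(p_m\|p_w^B),\quad e_A+e_B\le d(p_m\|p_w^A*p_w^B).
\end{equation}
For every input length $\mu(k)=o(k\log k)$, the deception exponent is
\begin{equation}\label{eq.main}
e_\mu=e^*=\min\left\{d(p_m\|p_w),\ \tfrac12\,d(p_m\|p_w^A*p_w^B)\right\}.
\end{equation}
Moreover, for fixed $\epsilon<1$, every authentication protocol with $P_f\le\epsilon$ has $P_d\ge2^{-ke^*-O(\sqrt k)}$.
\end{thm}

Write $p=p_m$, $a=p_w^A$, $b=p_w^B$ and $c=a*b$. Under the assumptions of the theorem, both $a$ and $b$ lie in $(p,c]$, and $c\le\frac12$. Also $h_0=g(p)$. We first prove two lemmas.

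\begin{lemma}\label{lm.val}
We have $D_A=d(p\|a)$, $D_B=d(p\|b)$ and $W=d(p\|c)$. The last minimum is attained at a distribution $Q^*=P_{XY}V$ with $V(z|x,y)>0$ for all $x,y,z$. It satisfies $F_A(Q^*)=d(u\|a)$ and $h_{Q^*}=g(u)$ for some $u\in[0,a]$.
\end{lemma}

{\em Proof.} Under $Q_{X|Z}P_{YZ}$, the variable $X$ is a guess of $Y$ made from $Z$, so it is wrong with probability at least $b>p$. By~(\ref{eq.id1}) and data processing, $F_B+J\ge d(p\|b)$ on $\cQ$. Equality holds for the distribution in $\cQ$ with $Z=X$. The case of $D_A$ is symmetric.

Let $G=P_ZP_{X|Z}P_{Y|Z}$. Under $G$, the bits $X$ and $Y$ are uniform and differ with probability $c$. By~(\ref{eq.id2}), on $\cQ$,
$$F_A+F_B+J=D(Q\|G)+D(Q_Z\|P_Z)\ge D(P_{XY}\|G_{XY})=d(p\|c).$$
Put $V=G_{Z|XY}$ and $Q^*=P_{XY}V$. This distribution does not change when all three bits are flipped. So $Q^*_Z$ is uniform, and equality holds above. By the same symmetry, $F_A(Q^*)=d(u\|a)$ and $h_{Q^*}=g(u)$, where
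$$u=Q^*(X\ne Z)=(1-p)\frac{ab}{1-c}+p\,\frac{a(1-b)}c.$$
For fixed $a$ and $b$, the right side is affine in $p$. It is at most $a$ at $p=0$, because $b\le1-c$, and it equals $a$ at $p=c$. Hence $u\le a$. \qed

\begin{lemma}\label{lm.tilt}
For every $v\in[0,a]$ there is $\lambda_v\in[0,1]$ such that, for all $Q$,
$$F_A(Q)+\lambda_vh_Q\ge d(v\|a)+\lambda_vg(v).$$
\end{lemma}

{\em Proof.} Let $w=Q(X\ne Z)$. Then $h_Q\le g(w)$ and
$$F_A(Q)=D(Q_Z\|P_Z)-h_Q-w\log a-(1-w)\log(1-a).$$
For $\lambda\in[0,1]$ it follows that $F_A(Q)+\lambda h_Q\ge d(w\|a)+\lambda g(w)$. The right side is convex in $w$, with derivative
$$\log\frac{1-a}a-(1-\lambda)\log\frac{1-w}w.$$
If $0<v\le a$, some $\lambda\in[0,1]$ makes this derivative vanish at $w=v$. If $v=0$, take $\lambda=1$, for which the derivative is nonnegative everywhere. \qed

{\em Proof of Theorem~\ref{th.bsc}.} The inequalities~(\ref{eq.pent}) are necessary by Theorem~\ref{th.conv} and Lemma~\ref{lm.val}. To prove that they are sufficient, put $\theta=\lambda_u$ and
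$$\Phi_1(Q)=F_A(Q)+\theta h_Q,\qquad\Phi_2(Q)=F_B(Q)+J(Q)-\theta h_Q.$$
By the two lemmas, $Q^*$ minimizes both $\Phi_1$ and $\Phi_1+\Phi_2$ on $\cQ$. We show that it also minimizes $\Phi_2$.

Take $Q\in\cQ$ and let $Q_t=Q^*+t(Q-Q^*)$. Every probability that does not vanish identically on $\cQ$ is positive at $Q^*$, and $P_{XZ}$ and $P_{YZ}$ are positive. So $Q_t\in\cQ$ for small $t$ of either sign, and $\Phi_1(Q_t)$ and $\Phi_2(Q_t)$ are differentiable at $t=0$. The derivatives of $\Phi_1$ and of $\Phi_1+\Phi_2$ vanish there, hence so does the derivative of $\Phi_2$. Furthermore,
$$\Phi_2(Q)=D(Q_Z\|P_Z)-H_Q(Y|XZ)-\theta H_Q(X|Z)-\sum Q(y,z)\log P(y|z)$$
is convex in $Q$, since conditional entropy is concave in the joint distribution. Thus $\Phi_2(Q)\ge\Phi_2(Q^*)$. With $\omega=\Phi_1(Q^*)$, we have proved that
\begin{equation}\label{eq.split}
\Phi_1\ge\omega\quad\mbox{and}\quad\Phi_2\ge W-\omega\quad\mbox{on }\cQ.
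\end{equation}

Let $(e_A,e_B)$ satisfy~(\ref{eq.pent}). Define
$$\psi(h)=e_A-\omega+\theta h,\qquad\varphi(h)=\min\left\{(h-h_0)^+,\ \psi(h)^+\right\}.$$
This is a schedule, because $0\le\theta\le1$. For $Q\in\cQ$, inequality~(\ref{eq.split}) gives $F_A(Q)+\psi(h_Q)\ge e_A$. Lemma~\ref{lm.tilt} with $v=p$ gives
$$F_A(Q)+(h_Q-h_0)^+\ge F_A(Q)+\lambda_p\left(h_Q-g(p)\right)\ge d(p\|a)\ge e_A.$$
Together these show that $e_A(\varphi)\ge e_A$. Next, by $\varphi\le\psi^+$ and~(\ref{eq.split}),
\begin{eqnarray*}
F_B+J-\varphi(h_Q)&\ge&\min\left\{F_B+J,\ F_B+J-\psi(h_Q)\right\}\\
&\ge&\min\{D_B,\ W-e_A\}\ \ge\ e_B.
\end{eqnarray*}
So $e_B(\varphi)\ge e_B$, and Theorem~\ref{th.ach} shows that $(e_A,e_B)\in\cE$.

Formula~(\ref{eq.main}) follows from~(\ref{eq.pent}) and Corollary~\ref{co.red}. The last assertion follows from Theorem~\ref{th.conv}, since fixing the input gives $P_A,P_B\le P_d$. \qed

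\begin{rmk}\rm
For $p_m=0$, formula~(\ref{eq.main}) becomes $e^*=-\frac12\log\left(p_w^2+(1-p_w)^2\right)$. Thus, for a shared string that E knows partly, the key length in the square-root bound is replaced by the R\'enyi entropy of order two. When $p_m$ is close to a fixed $p_w<\frac12$, the first term in~(\ref{eq.main}) is the smaller one, and there is no square-root loss: $e^*=\min\{D_A,D_B\}$. With the case of constant $Z$, this shows that both ends of the factor of two in Corollary~\ref{co.gen} are attained.
\end{rmk}

\subsection{Comparison with authentication codes}

An \emph{authentication code} (AC), as used in~\cite{M97,YKM,YKMB}, assigns a set $U_m$ of positions to each message $m$. User A sends $m$ with her bits at these positions, and B tests them against his string.

\begin{lemma}\label{lm.ac}
Under the assumptions of Theorem~\ref{th.bsc}, consider an AC with $K\ge2$ messages and $P_f\le\epsilon$, where $\epsilon<1$ is fixed. For some transmitted message, E can make B accept a different one with probability at least $2^{-ke-O(\sqrt k)}$, where $e=\frac K{4(K-1)}\,d(p_m\|p_w^B)$.
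\end{lemma}

{\em Proof.} Each position lies in $U_{m'}\setminus U_m$ for at most $K^2/4$ ordered pairs $(m,m')$. Hence some $m\ne m'$ satisfy $|U_{m'}\setminus U_m|\le kK/(4(K-1))$. After seeing the authenticator of $m$, the adversary sends $m'$. She copies the bits of A on $U_{m'}\cap U_m$ and uses her own bits on $U_{m'}\setminus U_m$. The view of B differs in law from an honest one only on the latter positions, where the disagreement probability is $p_w^B$ instead of $p_m$. Apply Lemma~\ref{lm.cm} to these positions. \qed

So an AC with a growing number of messages has exponent at most $\frac14d(p_m\|p_w^B)$. For $\pi_A=\pi_B$, the optimum~(\ref{eq.main}) is between two and four times this value. Table~\ref{tb.1} gives numbers for $p_w=0.2$, the value used in the examples of~\cite{YKMB}. The gain is paid for by interaction: an AC needs one message, whereas the $\sigma$-protocol needs a number of messages linear in $k$.

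\begin{table}[ht]
\centering
\caption{Deception exponents for $p_w^A=p_w^B=0.2$}\label{tb.1}
\medskip
\begin{tabular}{|c|c|c|c|c|}\hline
$p_m$ & $d(p_m\|0.2)$ & $\frac12d(p_m\|0.32)$ & $e^*$ & upper bound for AC\\ \hline
0 & 0.322 & 0.278 & 0.278 & 0.080\\
0.001 & 0.313 & 0.273 & 0.273 & 0.078\\
0.01 & 0.261 & 0.243 & 0.243 & 0.065\\
0.05 & 0.136 & 0.162 & 0.136 & 0.034\\
0.1 & 0.053 & 0.098 & 0.053 & 0.013\\ \hline
\end{tabular}
\end{table}

\subsection{Two-stage key distribution protocols}\label{ssc.kdp}

In a \emph{key distribution protocol} (KDP), each user computes a key and then accepts or rejects. Since both users are to be protected, acceptance by a user whose partner took no part counts as a deception. We use the following two-stage KDP.
\begin{enumerate}
\item On a fraction $1-\tau$ of the samples, the users run the protocol of Theorem~\ref{th.pass}. User A sends $m_A$ and computes $K_A$. User B receives $m_B$ and computes $K_B$.
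\item On the remaining samples they run the $\sigma$-protocol with inputs $m_A$ and $m_B$, and they adopt its decisions.
\end{enumerate}
For this KDP, $P_d$ is the deception probability of the second stage. It therefore also covers any undetected change of the first message.

\begin{corol}\label{co.kdp}
Assume the conditions of Theorem~\ref{th.bsc}. Let $0<e<e^*$ and
$$0<R<(1-e/e^*)\left(g(p_w)-g(p_m)\right).$$
Then there are KDPs of key rate at least $R$ with $P_f\to0$ and $P_d\le2^{-ke}$ for large $k$. Under every attack, the information of E about $K_A$ tends to zero, and so does the probability that a user accepts without both users holding the same key.

Conversely, for fixed $\epsilon<1$, every KDP with $P_f\le\epsilon$ has $P_d\ge2^{-ke^*-O(\sqrt k)}$, whatever its key rate.
\end{corol}

{\em Proof.} Choose $\tau>e/e^*$ with $R<(1-\tau)(g(p_w)-g(p_m))$. The inputs of the second stage have $O(k)$ bits, and its samples are independent of the first stage. So Theorem~\ref{th.bsc} gives the bounds on $P_f$ and $P_d$.

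If a user accepts and there is no deception, then $m_B=m_A$, and the keys are those of the passive protocol. Acceptance without agreement therefore has probability at most $P_d+P_e$. The view of E depends on the first stage only through her own samples and $m_A$. Her information about $K_A$ is thus no larger than in Theorem~\ref{th.pass}.

For the converse, ignore the keys, and apply Theorem~\ref{th.conv} and Lemma~\ref{lm.val} to the resulting identification protocol. \qed

\section{Conclusions}\label{sc.7}

For a known finite memoryless source, mutual authentication of $o(k\log k)$ bits has the same optimal exponent as mutual identification. In the satellite model we have computed this exponent, and it is also the supremum of the deception exponents of key distribution at positive rate. Table~\ref{tb.2} collects the values obtained.

\begin{table}[ht]
\centering
\caption{The exponent $e^*$ for different sources}\label{tb.2}
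\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}\hline
Source & Exponent\\ \hline
arbitrary & from $\frac{D_AD_B}{D_A+D_B}$ to $\min\{D_A,D_B,W/2\}$\\ \hline
$X=Y$ & $\min_{Q_X=P_X}\left[D(Q_{XZ}\|P_{XZ})+\frac12H_Q(X|Z)\right]$\\ \hline
$Z$ constant & $\frac12I(X;Y)$\\ \hline
satellite, $\pi_A,\pi_B<\pi_E$ & $\min\left\{d(p_m\|p_w),\frac12d(p_m\|p_w^A*p_w^B)\right\}$\\ \hline
\end{tabular}
\end{table}

The optimality is asymptotic, and the map $f$ is obtained by random choice, although its size in the $\sigma$-protocol does not depend on $k$. We have not determined $e^*$ for all sources, nor the best exponent with a bounded number of messages or with a prescribed exponent of $P_f$. We do not claim that the key rate in Corollary~\ref{co.kdp} is optimal for a given $e$. Finally, if only B has to be protected, our results place the satellite exponent between $e^*$ and $d(p_m\|p_w^B)$, and they settle it only when these two numbers coincide.

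\end{document}
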